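# Some People Barely Learn: How a Rational Learning Trap Disappears

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian decision maker repeatedly chooses an action in $\mathbb R^n$ and observes a success or a failure. At a certain belief an uninformative action is optimal, so that she never learns, as long as her discount factor $\delta$ does not exceed a threshold $\delta^*$. We ask what happens just above the threshold. Apart from a borderline case there are two possibilities, and both occur in every dimension. In the first, the value of experimentation lies between two powers of $\delta-\delta^*$. In the second it is $\exp(-(2\Lambda+o(1))/\sqrt{\delta-\delta^*})$, where $\Lambda$ is an explicit function of $\delta^*$ and the probability of success. If $\delta^*$ exceeds that probability, the time needed to reject any one parameter is then $\exp((\Lambda+o(1))/\sqrt{\delta-\delta^*})$.

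**Keywords**: Bayesian learning, learning traps, optimal experimentation, dynamic programming, essential singularity.

## 1 Introduction

A seller may settle on a price at which all of her theories of demand predict the same sales, and then never find out which is right. The usual remedy is patience, since someone who cares enough about the future will pay for information. It is natural to ask how well the remedy works for someone who has just enough of it.

Loertscher and McLennan (2012) study such learning traps with any finite number of parameters. There is an uninformative action $a^*$, and it is myopically optimal at a belief $\omega^*$. They give conditions under which it remains optimal, and $\omega^*$ attracts nearby beliefs, for $\delta$ near zero. They also observe that it cannot be optimal for $\delta$ near one. The trap therefore disappears at some intermediate $\delta^*$. This paper describes how.

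Our main finding is that the trap can long outlast the optimality of $a^*$. For the traps that we call durable, the first experiment and its net value are smaller than every power of $\delta-\delta^*$, and the wait for significant evidence can exceed every power of $1/(\delta-\delta^*)$. We determine the exponential rates exactly. They depend on the primitives only through $\delta^*$ and the probability of success at $a^*$, and in particular not on the number of parameters.

The reason is that near $\omega^*$ the problem is approximately linear-quadratic, and looks the same at all scales. A small experiment moves the belief slightly, which makes a larger experiment worthwhile, and so on. Just above the threshold this chain needs on the order of $1/\sqrt{\delta-\delta^*}$ links to repay its cost. Along the histories that generate the repayment, the distance from $\omega^*$ grows geometrically. The simplex is bounded, so the first link must be exponentially small.

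Incomplete learning was studied by Rothschild (1974) and McLennan (1984), and its relation to discounting by Easley and Kiefer (1988) and Aghion et al. (1991). Related traps appear in Smith and Sørensen (2000) and Harrison et al. (2012). Kaji et al. (2026) show that in a Gaussian regression model learning is incomplete at every discount factor. The closest economic antecedent is Keller and Rady (1999). In a continuous time model with two demand curves that switch over time, they find a regime of moderate experimentation and a regime of extreme experimentation, with a discontinuous change of policy between them. Jia (2026) obtains no-learning thresholds in continuous time adaptive control. We know of no earlier rates for the disappearance of a trap.

Several of our ideas come from other subjects. Athans et al. (1977) showed that a Riccati equation with multiplicative noise loses its solution at a threshold, and our number $\delta_c$ is a threshold of that kind. The slow passage of an iteration past a vanished pair of fixed points is familiar from Pomeau and Manneville (1980). Kaplan et al. (2009) explain how such a merger produces the essential singularity found by Kosterlitz (1974), and illustrate this with the inverse square potential. Our division of traps into two classes parallels a result of Brezis and Marcus (1997) on Hardy's inequality. What has to be done here is to establish such behavior for a nonlinear, nonlocal Bellman equation whose solution need not be differentiable.

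Section 2 states the model and the three theorems. Section 3 develops the linear-quadratic approximation and gives an example. Section 4 bounds the value of experimentation from below and constructs a local supersolution. Section 5 determines the shape of the value function at the threshold. Section 6 proves the first two theorems by patching supersolutions together, Section 7 proves the third, and Section 8 concludes.

## 2 The Model

The set $\Theta$ of *parameters* has $n+1$ elements, and $\Omega$ is the simplex of *beliefs* on it. In each period the decision maker chooses an *action* $a$ in a compact set $A\subset\mathbb R^n$, observes an *outcome* $y\in\{0,1\}$, receives $R(a,y)$, and updates by Bayes' rule. Under $\theta$, the probability that $y=1$ is $q_\theta(a)\in(0,1)$. Let $u(\omega,a)$ be the expected reward. An action is *uninformative* if $q_\theta(a)$ does not depend on $\theta$. We assume:

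**(A1)** There is exactly one uninformative action $a^*$, and it is interior. The functions $q_\theta$ and $R(\cdot,y)$ are continuous, and near $a^*$ they are $C^2$ with Lipschitz second derivatives.

**(A2)** For some belief $\omega^*$ with full support, $a^*$ is the unique maximizer of $u(\omega^*,\cdot)$, and the Hessian $-H$ of this function at $a^*$ is negative definite.

**(A3)** $\Delta=R(a^*,1)-R(a^*,0)$ is positive, and the covariance matrix $\Sigma$ of the gradients $g_\theta=\nabla q_\theta(a^*)$ under $\omega^*$ is nonsingular.

Up to the labelling of outcomes, (A3) says that the myopic policy has a nonsingular derivative at $\omega^*$, as in Theorem 3 of Loertscher and McLennan (2012). With two outcomes, uninformativeness amounts to $n$ equations in $n$ unknowns, so the existence of $a^*$ is not a coincidence.

Subtracting a constant, we take $u(\cdot,a^*)=0$. Let $W_\delta(\omega)$ be the maximal expectation of $(1-\delta)\sum_t\delta^tu(\omega_t,a_t)$ when $\omega_0=\omega$. The *value of experimentation* is
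$$G(\delta)=W_\delta(\omega^*)\ge0 .$$
It vanishes exactly when $a^*$ is optimal at $\omega^*$, in which case the belief can remain there forever. Let $\delta^*=\sup\{\delta:G(\delta)=0\}$. We have two questions:

1) How fast does $G$ grow as $\delta$ passes $\delta^*$?

2) How long does it then take to learn something?

Let $s$ be the largest eigenvalue of $S=\Delta H^{-1}\Sigma/\sqrt{q(1-q)}$, where $q=q_\theta(a^*)$. Let $\xi$ be the random variable $\xi_y=(y-q)/\sqrt{q(1-q)}$, where $y=1$ with probability $q$. It has mean zero and variance one. Define
$$\delta_c=\frac1{1+4s^2},\qquad M=1+2s\xi,\qquad \mu=\frac{\mathbf E(M^2\ln|M|)}{4s^2},\qquad \Lambda=\pi\mu\sqrt{\delta_c(1-\delta_c)} .$$
Since $\mathbf E(M^2)=1/\delta_c>1$, Jensen's inequality gives $\mu>0$. Note that $\Lambda$ is a function of $\delta_c$ and $q$ alone.

By *problem $\lambda$* we mean the problem with reward $R(a,y)+\lambda|a-a^*|^4$. It has the same $S$, $\delta_c$, and $\Lambda$. The trap is *durable* if, for some $\lambda>0$, $G(\delta_c)=0$ in problem $\lambda$. It is *preempted* if $\delta^*<\delta_c$. Both kinds occur for every specification of the $q_\theta$ satisfying our assumptions, and only a borderline case is left out.

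**Proposition 1.** *We have $0<\delta^*\le\delta_c$, and $G(\delta)=0$ if and only if $\delta\le\delta^*$. There is a real number $\lambda_0$ such that the trap of problem $\lambda$ is durable for all $\lambda<\lambda_0$, and preempted for all $\lambda>\lambda_0$ for which (A2) holds. Assumption (A2) holds for all $\lambda$ below some number greater than $\lambda_0$.*

The first two theorems answer the first question.

**Theorem 1.** *If the trap is durable, then $\delta^*=\delta_c$. If $a_\delta$ is any optimal action at $\omega^*$, then as $\delta\downarrow\delta^*$,*
$$\sqrt{\delta-\delta^*}\,\ln G(\delta)\to-2\Lambda\qquad\text{and}\qquad\sqrt{\delta-\delta^*}\,\ln|a_\delta-a^*|\to-\Lambda .$$

**Theorem 2.** *If the trap is preempted, there are $b,c,C>0$ such that $c(\delta-\delta^*)^b\le G(\delta)\le C(\delta-\delta^*)$ for all $\delta$ slightly above $\delta^*$.*

For the second question fix $\alpha$ with $0<\alpha<\min_\theta\omega^*_\theta$. Let $\tau$ be the first date at which some parameter has posterior probability at most $\alpha$. Probabilities are those of the decision maker, and the policy is any optimal one.

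**Theorem 3.** *(a) Suppose the trap is durable and $\delta^*>q$. For each $\gamma>0$ there are a neighborhood of $\omega^*$ and a $\bar\delta>\delta^*$ such that, for all priors in the neighborhood and all $\delta\in(\delta^*,\bar\delta)$,*
$$\mathbf E(\tau)\le\exp\frac{\Lambda+\gamma}{\sqrt{\delta-\delta^*}}\qquad\text{and}\qquad\Pr\Big(\tau\ge\exp\frac{\Lambda-\gamma}{\sqrt{\delta-\delta^*}}\Big)\ge1-\gamma .$$
*(b) If the trap is preempted, there are $b,C>0$ such that $\mathbf E(\tau)\le C(\delta-\delta^*)^{-b}$ for all priors and all $\delta$ slightly above $\delta^*$.*

The neighborhood in (a) does not shrink as $\delta\downarrow\delta^*$, so the long wait is not an artifact of starting exactly at $\omega^*$.

## 3 Computation and Examples

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem and on auxiliary parameters that have been fixed. They are uniform for $\delta$ in compact subsets of $(0,1)$. We write
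$$\rho=\frac\delta{1-\delta},\qquad\rho_c=\frac1{4s^2},\qquad\varepsilon=\frac\rho{\rho_c}-1=\frac{\delta-\delta_c}{\delta_c(1-\delta)} .$$
Thus $\pi\mu/\sqrt\varepsilon\sim\Lambda/\sqrt{\delta-\delta_c}$ as $\delta\downarrow\delta_c$.

Choose affine coordinates for actions in which $a^*=0$, $H=2I$, and $\Sigma$ is diagonal. Then $S$ is diagonal, with entries $s_i\in(0,s]$. Let $X$ be its eigenspace for $s$, and let $\Pi$ be the orthogonal projection on $X$. The quadratic form $P(x)=|x|^2-|Sx|^2/s^2$ satisfies $c|x-\Pi x|^2\le P(x)\le|x-\Pi x|^2$.

By (A3) the $g_\theta$ are affinely independent. We may therefore identify $\omega$ with $x=\frac\Delta2\sum_\theta(\omega_\theta-\omega^*_\theta)g_\theta$, so that $\Omega$ is a simplex in $\mathbb R^n$ with $\omega^*=0$ in its interior. Let $x'$ be the random posterior that follows $(x,a)$, so $\mathbf E(x')=x$. Its linear approximation is $\hat x=x+\xi Sa$, and expectations involving $\hat x$ refer to the distribution of $\xi$. Throughout,
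$$z=|x|+C_0|a|,$$
where $C_0$ is fixed so that $|x'_y-x|$ and $|\hat x_y-x|$ never exceed $C_0|a|$. Hence $x$, $x'_y$, and $\hat x_y$ have norm at most $z$.

With $\bar q=\sum_\theta\omega_\theta q_\theta(a)$, Bayes' rule reads
$$\omega'_\theta-\omega_\theta=\omega_\theta(q_\theta(a)-\bar q)\frac{y-\bar q}{\bar q(1-\bar q)} .$$
Let $u^0(x,a)=2a\cdot x-|a|^2$. Taylor expansion and compactness give
$$u=u^0+O(|a|^2z),\qquad x'_y=\hat x_y+O(|a|z),\qquad\bar q=q+O(|a|).\tag1$$
By (A1) and (A3), $\max_\theta|q_\theta(a)-\bar q|\ge c|a|$. Consequently
$$|x'_y-x|\ge c|a|\min_\theta\omega_\theta,\qquad\mathbf E|x'|^2=|x|^2+\mathbf E|x'-x|^2\ge cz^2.\tag2$$

For a function $Z$ of the belief, define
$$D_\rho Z(x,a)=(1+\rho)Z(x)-u(x,a)-\rho\,\mathbf EZ(x').$$
Define $D^0_\rho Z$ in the same way with $u^0$ and $\hat x$ in place of $u$ and $x'$. If $Z$ is defined on the ball of radius $z$ about the origin and has Lipschitz constant $w$ there, (1) implies
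$$|D_\rho Z-D^0_\rho Z|\le Cz^2(z+w).\tag3$$
For $k>0$, completing the square gives
$$D^0_\rho(k|\cdot|^2)=\frac{|a-kx|^2}k+\frac{k(1+\varepsilon)}4P(a)-\frac{(k-2)^2+\varepsilon k^2}{4k}|a|^2.\tag4$$

Write $W$ for $W_\delta$. The Bellman equation (Maitra (1968)) says that $D_\rho W\ge0$, with equality exactly at the optimal actions, which exist. A plan that maps outcome histories to actions has a payoff that is affine in the prior, with bounded coefficients. So $W$ is convex and uniformly Lipschitz. Also
$$W(x)\ge\max_au(x,a)\ge c|x|^2.\tag5$$
For small $x$ this follows by taking $a=x$, and for other $x$ it follows from the convexity of the middle term.

**Lemma 1.** *Suppose $Z$ is bounded, $\beta\ge0$, and $D_\rho Z\ge-\beta$ everywhere. Then $W\le Z+\beta$. If $a$ is optimal at $x$, then $D_\rho Z(x,a)\le(1+\rho)(Z(x)+\beta)$.*

*Proof.* Let $\bar Z=Z+\beta$. Then $D_\rho\bar Z\ge0$, so the Bellman operator, which is a monotone contraction, does not increase $\bar Z$. Hence $W\le\bar Z$. At an optimal action,
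$$D_\rho Z\le D_\rho\bar Z-D_\rho W=(1+\rho)(\bar Z-W)(x)-\rho\,\mathbf E(\bar Z-W)(x')\le(1+\rho)\bar Z(x).\qquad\square$$

**Lemma 2.** *For all beliefs $x$ and $\bar x$:*

*(a) $c(G+|x|^2)\le W(x)\le C(G+|x|^2)$.*

*(b) $|W(x)-W(\bar x)|\le C(\sqrt G+|x|+|\bar x|)\,|x-\bar x|$.*

*(c) Every optimal action at $x$ satisfies $|a|\ge c(\sqrt G+|x|)$.*

*Proof.* At the prior $0$, the map $a\mapsto x'_1$ has the invertible derivative $\xi_1S$. Each small $x$ is therefore the posterior after a success for some action with $|a|\le C|x|$. Since $D_\rho W(0,a)\ge0$ and $W\ge0$, we get $\rho\bar qW(x)\le(1+\rho)G+C|x|^2$. This proves the upper bound in (a), which is trivial when $x$ is not small.

A convex function with values in $[0,Cw^2]$ on a ball of radius $2w$ has Lipschitz constant $Cw$ on the concentric ball of radius $w$. This proves (b) when $w=\sqrt G+|x|+|\bar x|$ is small, and otherwise the uniform Lipschitz bound applies. By (b), $W(x)\ge G/2$ when $|x|\le c\sqrt G$. Together with (5) this completes (a).

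At an optimal action, $W(x)=u+\rho(\mathbf EW(x')-W(x))\le C|a|(z+\sqrt G)$. Now (a) implies (c). □

In particular, (3) applies to $W$ for small $z$, with error $Cz^2(z+\sqrt G)$. Let $\sigma\in X$ be a unit vector, and let $\kappa$ range over a bounded set. Using the action $\kappa t\sigma$ at the belief $t\sigma$, we find $t_0\in(0,1)$ such that, for $\sqrt G\le|t|\le t_0$,
$$W(t\sigma)\ge(1-\delta)(2\kappa-\kappa^2)t^2+\delta\,\mathbf EW\big((1+\kappa s\xi)t\sigma\big)-C|t|^3.\tag6$$
This suggests the map
$$T_\varepsilon(k)=(1-\delta)(2\kappa-\kappa^2)+\delta k(1+s^2\kappa^2),\qquad\kappa=\max\{k,1\}.$$
Direct computation gives
$$\frac{T_\varepsilon(k)-k}{1-\delta}=\begin{cases}1-k+(1+\varepsilon)k/4,&0\le k\le1,\\ \frac k4\big((k-2)^2+\varepsilon k^2\big),&k\ge1.\end{cases}\tag7$$
Set $k_0=0$, $k_{j+1}=T_\varepsilon(k_j)$, and $\kappa_j=\max\{k_j,1\}$. If $\varepsilon>0$, then $k_j\uparrow\infty$. If $\varepsilon=0$, then (7) gives $k_j<2$ and $k_{j+1}-k_j\ge c(2-k_j)^2$, so $0<2-k_j\le C/j$.

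**Example.** Let $\Theta=\{-1,1\}$, $A=[-\frac12,\frac12]$, $q_\theta(a)=(1+\theta a)/2$, and $R(a,y)=4sy-a^2$. If $\bar\theta$ is the mean of the belief, then $x=s\bar\theta$, $u=u^0$ after normalization, and
$$\mathbf E(x'-x)^2=s^2a^2\frac{(1-\bar\theta^2)^2}{1-a^2\bar\theta^2}\le s^2a^2(1-\bar\theta^2).$$
Hence $D_{\rho_c}(2x^2)\ge\frac12(a-2x)^2+\frac12a^2\bar\theta^2$. This is at least $ca^4$, as one sees by considering $|x|\le|a|/4$ and $|x|>|a|/4$ separately. By Lemma 1 the trap is durable for every $s>0$. For $s=\frac14$ we have $\delta^*=\frac45$, $\mu=\frac92\ln3-5\ln2$, and $\Lambda\approx1.857$.

## 4 Bounds on the Value of Experimentation

The lower bound in Theorem 1 does not require durability.

**Proposition 2.** *For small $\varepsilon>0$ we have $G>0$, and $\limsup_{\varepsilon\downarrow0}\sqrt\varepsilon\ln(1/G)\le2\pi\mu$.*

*Proof.* Choose $C_1\ge1$ with $W\le C_1(G+|x|^2)$. Let $N$ be the first index with $k_N\ge C_1+2$. Then $k_N\le\hat k$ for a constant $\hat k$. Fix $p\in(0,1]$ and a unit vector $\sigma\in X$. Take $t_0$ and $C$ from (6) for $1\le\kappa\le\hat k$, let $B_0=\max\{C,\hat k/t_0^p\}$, and set
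$$B_{j+1}=B_j\,\delta\,\mathbf E|1+\kappa_js\xi|^{2+p}+B_0 .$$
We claim that for $j\le N$ and $t\sigma\in\Omega$,
$$W(t\sigma)\ge k_jt^2-B_j|t|^{2+p}-\hat kG .$$
The right side is nonpositive if $j=0$, if $|t|\le\sqrt G$, or if $|t|\ge t_0$. For the remaining $t$, the claim for $j+1$ follows by substituting the claim for $j$ in (6), with $\kappa=\kappa_j$.

Taking $j=N$ and $t=B_N^{-1/p}\le t_0$ yields $(C_1+1)t^2-\hat kG\le C_1(G+t^2)$. Therefore
$$G\ge cB_N^{-2/p}.$$

To estimate $N$, fix a small $\gamma>0$. By (7), the number of $j\le N$ with $|k_j-2|>\gamma$ stays bounded as $\varepsilon\to0$. For the other $j$, and small $\varepsilon$, the increment of $k_j$ is $(1-\delta)(1+O(\gamma))((k_j-2)^2+4\varepsilon)/2$. The function $\arctan((k-2)/2\sqrt\varepsilon)$ has derivative $2\sqrt\varepsilon/((k-2)^2+4\varepsilon)$, which varies by a factor $1+O(\gamma)$ over such a step. So this function rises by $(1-\delta)\sqrt\varepsilon(1+O(\gamma))$ per step, and by $\pi-o(1)$ in all. Since $\gamma$ is arbitrary,
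$$N\sim\frac\pi{(1-\delta_c)\sqrt\varepsilon}.$$

Let $\Gamma(p)=\delta_c\mathbf E|M|^{2+p}$. This function is convex, with $\Gamma(0)=1$ and $\Gamma'(0)=(1-\delta_c)\mu>0$. For each $\gamma$, all but boundedly many $\kappa_j$ are within $\gamma$ of $2$. Hence $\ln B_N\le N\ln\Gamma(p)+o(N)$, and
$$\limsup_{\varepsilon\downarrow0}\sqrt\varepsilon\ln(1/G)\le\frac{2\pi}{1-\delta_c}\cdot\frac{\ln\Gamma(p)}p .$$
Now let $p\to0$. □

For the upper bound we use a quadratic whose coefficient varies slowly with the *depth* $\ln(1/|x|)$. Fix $m\in(0,\mu)$. For small $\varepsilon>0$ let
$$L=\frac{\pi m}{\sqrt\varepsilon},\qquad v(\ell)=-2\sqrt\varepsilon\cot\frac{\pi\ell}L .$$
For $\varepsilon=0$ let $L=\infty$ and $v(\ell)=-2m/\ell$. We use these formulas on the subinterval of $(0,L)$ where they give $|v|\le1$, and set $v=-1$ to its left and $v=1$ to its right. Define
$$F_\varepsilon(x)=|x|^2\big(2+v(\ln(1/|x|))\big),\qquad F_\varepsilon(0)=0.$$
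Then $|x|^2\le F_\varepsilon\le3|x|^2$, and $F_\varepsilon$ has Lipschitz constant $Cz$ on the ball of radius $z$. If $d=\min\{\ell,L-\ell\}>2m$, then
$$2mv'=v^2+4\varepsilon,\quad|v|\le\frac{2m}d,\quad\frac c{d^2}\le v'\le\frac C{d^2},\quad|v''|\le\frac C{d^3},\quad\varepsilon\le\frac C{d^2}.\tag8$$
Given $(x,a)$, we evaluate these quantities at $\ell=\ln(1/z)$, and put $k=2+v(\ell)$ and
$$\Psi(x,a)=|a-kx|^2+P(a)+z^2/d^2 .$$
Since $1\le k\le3$, we have $P(x)\le2\Psi$ and $\Psi\ge\frac12|a|^2-9|x|^2$.

**Lemma 3.** *There are $d_0$ and $c$ such that, for all small $\varepsilon\ge0$, $D_\rho F_\varepsilon\ge c\Psi$ whenever $d\ge d_0$.*

*Proof.* Let $|\bar x|=ze^{-h}$ with $h\ge0$. Apply Taylor's theorem and (8) if $h\le d/2$, and the bound $|v|\le1$ otherwise. For large $d$ the result is
$$F_\varepsilon(\bar x)=k|\bar x|^2+v'|\bar x|^2\ln(z/|\bar x|)+O(z^2/d^3).$$
By (8), the last term of (4) equals $-\frac m4v'|a|^2+O(z^2/d^3)$. The error in (3) is $O(z^3)$, which is $O(z^2/d^3)$. Hence
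$$D_\rho F_\varepsilon\ge\tfrac13|a-kx|^2+\tfrac14P(a)+v'\big(J-\tfrac m4|a|^2\big)-Cz^2/d^3,$$
where
$$J(x,a)=(1+\rho_c)|x|^2\ln\frac z{|x|}-\rho_c\,\mathbf E\Big(|\hat x|^2\ln\frac z{|\hat x|}\Big).$$
The function $J$ is continuous and positively homogeneous of degree two. The form $|a-2x|^2+P(a)$ vanishes only when $a=2x\in X$. In that case $\hat x=Mx$, and the identity $\rho_c\mathbf E(M^2)=1+\rho_c$ gives $J-\frac m4|a|^2=(\mu-m)|x|^2$. By compactness of $\{z=1\}$,
$$J-\tfrac m4|a|^2\ge cz^2-C\big(|a-2x|^2+P(a)\big).$$
Finally, $|a-2x|^2\le2|a-kx|^2+Cz^2/d^2$. In view of the bounds on $v'$ in (8), the positive terms absorb the negative ones when $d$ is large. □

*Proof of Proposition 1.* We have $D_{\rho'}W=D_\rho W+(\rho-\rho')(\mathbf EW(x')-W(x))$, and the last factor is nonnegative and bounded. By Lemma 1, $G$ is nondecreasing and Lipschitz in $\rho$. By (A2), $u\le C|a||x|-c|a|^2$. So $D_\rho(k|\cdot|^2)\ge0$ if $k$ is large and then $\rho$ is small, and $\delta^*>0$. Proposition 2 gives $\delta^*\le\delta_c$.

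In problem $\lambda$, $G(\delta_c)$ is continuous and nondecreasing in $\lambda$, and positive for large $\lambda$. In the original problem $D_{\rho_c}F_0\ge0$ near $(0,0)$ by Lemma 3, and $D_{\rho_c}F_0(x,0)=F_0(x)\ge|x|^2$. By compactness, $D_{\rho_c}F_0\ge0$ for all $x$ and all sufficiently small $a$. So in problem $\lambda$, for sufficiently negative $\lambda$, this inequality holds everywhere and $G(\delta_c)=0$.

The set of $\lambda$ with $G(\delta_c)=0$ is therefore an interval $(-\infty,\lambda_0]$, which gives the classification. In problem $\lambda_0$, (2) and (5) yield $u(0,a)\le-\rho_c\mathbf EW(x')\le-c|a|^2$. This proves the assertion about (A2). □

## 5 The Value Function at the Threshold

The function $F_\varepsilon$ is only a local supersolution. To extend it we need a global one that is close to it near the origin.

Suppose the trap is durable, and choose $\eta>0$ such that $G(\delta_c)=0$ in problem $2\eta$. Let $U$ and $\hat U$ be the value functions of problems $\eta$ and $2\eta$ at $\delta_c$. By Lemma 2, both lie between $c|x|^2$ and $C|x|^2$. In the original problem $D_{\rho_c}U\ge c|a|^4$ and $D_{\rho_c}U(x,0)=U(x)$. Thus $D_{\rho_c}U$ is continuous, and positive except at $(0,0)$. The same is true of $D_{\rho_c}\hat U$ in problem $\eta$.

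**Proposition 3.** *For small $x\ne0$,*
$$\big|U(x)-2|x|^2\big|\le C\Big(\frac{|x|^2}{\ln(1/|x|)}+P(x)\Big).$$

*Proof.* We work in problem $\eta$, with $\delta=\delta_c$.

*Step 1: optimal actions satisfy $|a|\le C|x|$.* Let $Z=(1-\chi)\hat U+\chi F_0$ for a small constant $\chi>0$. For small $z$, Lemma 3 gives $D_{\rho_c}Z\ge c\Psi$. For other $z$, the positivity of $D_{\rho_c}\hat U$ gives $D_{\rho_c}Z\ge c$. So $D_{\rho_c}Z\ge\max\{0,c|a|^2-C|x|^2\}$. As $Z\le C|x|^2$, the claim follows from Lemma 1.

*Step 2: $U$ inherits the curvature of the finite horizon problems.* We claim there are a constant $B>1$ and vectors $\zeta_j(x)$, with $\zeta_j(0)=0$, such that
$$U(x+h)\ge U(x)+\zeta_j(x)\cdot h+k_j|\Pi h|^2-B^j(|x|+|h|)^3\tag9$$
whenever $|x|+|h|\le B^{-j-1}$. For $j=0$ take a subgradient of $U$, which is minimized at $0$.

Assume (9) for $j$. Let $a$ be optimal at $x$, and use $a+\kappa_j\Pi h$ at $x+h$. Put $\hat h=h+\kappa_js\xi\Pi h$. By Step 1, $|\hat x|+|\hat h|\le C_2(|x|+|h|)$ for a constant $C_2$. The Bellman equality at $x$, the Bellman inequality at $x+h$, and (3) give
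$$\begin{aligned}U(x+h)-U(x)\ge{}&(1-\delta)\big(u^0(x+h,a+\kappa_j\Pi h)-u^0(x,a)\big)\\&+\delta\,\mathbf E\big(U(\hat x+\hat h)-U(\hat x)\big)-C(|x|+|h|)^3 .\end{aligned}$$
Apply (9) inside the expectation. The terms linear in $h$ define $\zeta_{j+1}(x)$, and they vanish if $x=0$. The quadratic terms sum to $k_{j+1}|\Pi h|^2$. The coefficient of the error is at most $C+C_2^3B^j$, which is at most $B^{j+1}$ if $B$ is large. This proves the claim.

Now let $r$ be small, let $\ell=\ln(1/r)$, and let $\bar M=1+3s\max_y|\xi_y|$. Take $j=\lfloor\ell/(2\ln B)\rfloor$, so that $B^j\le r^{-1/2}$ and $2-k_j\le C/\ell$. Let $f=U-2|\Pi\,\cdot|^2$. On the ball of radius $\bar Mr$, (9) says that $f$ has a supporting affine function at each point, up to an error $Cr^2/\ell$, and that at the origin this function is zero. So on this ball
$$f\ge-Cr^2/\ell,\qquad f\Big(\sum_it_ix_i\Big)\le\sum_it_if(x_i)+Cr^2/\ell\tag{10}$$
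for all convex combinations.

*Step 3: an upper bound at one point.* Let $\sigma\in X$ be a unit vector, let $\phi(t)=\frac12(U(t\sigma)+U(-t\sigma))$, and let $k=2+1/\ell$. We claim that $\phi(t)\le kt^2$ for some $t\in[r,\bar Mr]$.

Suppose instead that $\psi(t)=\phi(t)-kt^2$ is positive on this interval. For $0\le t\le r$, (6) and (7) give
$$\psi(t)\ge\delta\,\mathbf E\psi(|1+ks\xi|t)+(T_0(k)-k)t^2-Ct^3\ge\delta\,\mathbf E\psi(|1+ks\xi|t),$$
because $T_0(k)-k\ge c/\ell^2\ge Cr$. Since $\delta<1$, $\psi$ cannot have a negative minimum on $[0,\bar Mr]$. Hence $\bar k=\liminf_{t\downarrow0}\phi(t)/t^2$, which is finite, exceeds $2$. Apply (6) with $\kappa=\bar k$, divide by $t^2$, and take the lower limit. We get $\bar k\ge T_0(\bar k)$, contrary to (7).

*Step 4.* At the $t$ found in Step 3, $f(t\sigma)+f(-t\sigma)\le Cr^2/\ell$. By the first part of (10), $f(t\sigma)\le Cr^2/\ell$. By the second part, and $f(0)=0$, the same kind of bound holds on the segment from $0$ to $r\sigma$. Thus $f\le Cr^2/\ell$ on the ball of radius $r$ in $X$. For any $x$ with $|x|=r/2$,
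$$-\frac{Cr^2}\ell\le f(x)\le\tfrac12f(2\Pi x)+\tfrac12f(2(x-\Pi x))+\frac{Cr^2}\ell\le C\Big(\frac{r^2}\ell+P(x)\Big).$$
Since $U(x)-2|x|^2=f(x)-2|x-\Pi x|^2$, the proposition follows. □

## 6 Patching Methods

Let $Z=(1-\chi)Z_0+\chi Z_1$, where the weight $\chi\in[0,1]$ is a function of $|x|$. Freezing the weight at the value $\chi(z)$ gives
$$D_\rho Z\ge(1-\chi(z))D_\rho Z_0+\chi(z)D_\rho Z_1-(1+2\rho)\mathcal E,\tag{11}$$
where
$$\mathcal E=\max_{\bar x\in\{x,x'_0,x'_1\}}\big|\chi(|\bar x|)-\chi(z)\big|\,\big|Z_1(\bar x)-Z_0(\bar x)\big| .$$
We freeze at $z$, rather than at $|x|$, so that large experiments need no separate treatment.

**Proposition 4.** *Suppose the trap is durable. Fix $m\in(0,\mu)$, and let $r=e^{-L}=e^{-\pi m/\sqrt\varepsilon}$. For small $\varepsilon>0$ we have $W\le F_\varepsilon+Cr^2$ on a neighborhood of $0$ that does not depend on $\varepsilon$. Every optimal action at any $x$ satisfies $|a|\le C(|x|+r)$.*

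*Proof.* Increase $d_0$ so that $d_0\ge1$ and Proposition 3 applies at depths of at least $d_0$. Take $Z_0=U$ and $Z_1=F_\varepsilon$, and let the weight at depth $\ell$ be
$$\min\Big\{1,\ \chi_0+\nu\ln\frac{\max\{\ell,d_0\}}{d_0}\Big\}.$$
It equals $1$ at the origin and at depths beyond $\ell_1=d_0e^{1/\nu}$. We will choose $\chi_0$, then $\nu$, then $\varepsilon$ to be small.

Let $\ell=\ln(1/z)$, and write $|\bar x|=ze^{-h}$ for the points in the definition of $\mathcal E$. (The point $\bar x=0$ contributes nothing.) The weights differ by at most $\nu h/\max\{\ell,d_0\}$, and $h|\bar x|\le z$. There are four regions.

(i) $\ell\le d_0$. Here $D_{\rho_c}U\ge c_0$ for some $c_0>0$. Also $D_\rho U\ge D_{\rho_c}U-C\varepsilon$, $D_\rho F_\varepsilon\ge-C$, and $\mathcal E\le C\nu$. So $D_\rho Z\ge c_0/2$ if $\chi_0$, $\nu$, and $\varepsilon$ are small.

(ii) $d_0\le\ell\le\ell_1$. We may assume $\ell_1<L/2$, so $d=\ell$. If $\ell+h\le L/2$, Proposition 3 and (8) give $|F_\varepsilon-U|(\bar x)\le C(|\bar x|^2/\ell+P(\bar x))$. The contribution of $\bar x$ to $\mathcal E$ is then at most
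$$\frac{C\nu h}\ell\Big(\frac{|\bar x|^2}\ell+P(\bar x)\Big)\le C\nu\Big(\frac{z^2}{\ell^2}+\frac z\ell\sqrt{P(\bar x)}\Big)\le C\nu\Psi .$$
The last step uses $P(\bar x)\le C(P(x)+P(a)+z^4)\le C\Psi$, which follows from (1). If $\ell+h>L/2$, the contribution is at most $Ce^{-L}$. By (11) and Lemma 3,
$$D_\rho Z\ge(c\chi_0-C\nu)\Psi-C\varepsilon-Ce^{-L},$$
with constants independent of $\chi_0$ and $\nu$. Fix $\nu$ so that the coefficient of $\Psi$ is positive. In this region $\Psi\ge e^{-2\ell_1}/\ell_1^2$, so $D_\rho Z\ge c\Psi$ for small $\varepsilon$.

(iii) $\ell_1\le\ell\le L-d_0$. Here $D_\rho Z=D_\rho F_\varepsilon\ge c\Psi$.

(iv) $\ell>L-d_0$. Here $z\le Cr$, so $|D_\rho Z|\le Cr^2$.

In all four regions,
$$D_\rho Z\ge\max\{0,\ c|a|^2-C|x|^2\}-Cr^2 .$$
Since $Z\le C|x|^2$, and $Z=F_\varepsilon$ for $|x|\le e^{-\ell_1}$, both assertions follow from Lemma 1. □

*Proof of Theorem 1.* Durability implies $G(\delta_c)=0$, so $\delta^*=\delta_c$ by Proposition 1. By Lemma 2(c) and Proposition 4,
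$$c\sqrt G\le|a_\delta|\le Ce^{-\pi m/\sqrt\varepsilon}$$
for each $m\in(0,\mu)$ and all small $\varepsilon$. Proposition 2 gives $\sqrt G\ge e^{-(\pi\mu+o(1))/\sqrt\varepsilon}$. Both limits follow. □

*Proof of Theorem 2.* The upper bound holds because $G$ is Lipschitz in $\rho$. For the lower bound we show that a very small value of $G$ at one discount factor forces $G=0$ at a slightly lower one.

Let $\rho^*=\delta^*/(1-\delta^*)$, and fix $\bar\rho\in(\rho^*,\rho_c)$. For $\rho\in(\rho^*,\bar\rho]$, let $W$ be the value function at $\rho$, and let $r=\sqrt G>0$. Put
$$\rho'=\frac{\rho+\rho^*}2,\qquad Z_0=\frac{1+\rho}{1+\rho'}W,\qquad Z_1=2|x|^2 .$$
By (2) and (5),
$$D_{\rho'}Z_0=D_\rho W+\frac{\rho-\rho'}{1+\rho'}\mathbf EW(x')\ge c(\rho-\rho^*)z^2 .$$
By (3) and (4), $D_{\rho'}Z_1\ge c_1z^2-Cz^3$ for some $c_1>0$, because $\rho'\le\bar\rho<\rho_c$.

Use the weight $\chi(t)=\min\{1,(r/t)^\nu\}$, with $0<\nu\le1$. If $z\le r$, then $\mathcal E=0$. Otherwise write $\max\{|\bar x|,r\}=ze^{-h}$. By Lemma 2(a), the contribution of $\bar x$ to $\mathcal E$ is at most
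$$C\chi(z)(e^{\nu h}-1)z^2e^{-2h}\le C\nu\chi(z)z^2 .$$
For a small $\nu$, independent of $\rho$, (11) therefore gives
$$D_{\rho'}Z\ge(1-\chi(z))\,c(\rho-\rho^*)z^2+\chi(z)\big(\tfrac12c_1z^2-Cz^3\big).$$
This is nonnegative when $z$ is below a constant $z_0$. For $z\ge z_0$ we have $\chi(z)\le(r/z_0)^\nu$, and $z$ is bounded. Hence there is a $c_2>0$ such that $r^\nu\le c_2(\rho-\rho^*)$ would imply $D_{\rho'}Z\ge0$ everywhere. Since $Z(0)=0$, Lemma 1 would then give $G=0$ at $\rho'>\rho^*$, which is impossible. So $G>(c_2(\rho-\rho^*))^{2/\nu}$. □

## 7 Bounds on Escape Times

In either regime, the value of experimentation bounds the time needed to learn.

**Lemma 4.** *If $G>0$ and $1<p\le2$, then $\mathbf E(\tau)\le CG^{-p/2}$ for every prior, where $C$ depends on $p$ and $\alpha$.*

*Proof.* Let $w(x)=\sqrt{G+|x|^2}$. The function $w^p$ is convex, with Hessian at least $p(p-1)w^{p-2}I$. Before $\tau$, Lemma 2(c) and (2) give $|x'-x|\ge cw(x)$, where we may take $c\le1$.

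At distance $cw(x)$ from $x$, the function $w^p$ exceeds its tangent plane at $x$ by at least a constant multiple of $w(x)^p\ge G^{p/2}$. By convexity the excess is no smaller further out. Since $\mathbf E(x')=x$, the conditional expected increment of $w(x_t)^p$ is at least $cG^{p/2}$ before $\tau$. As $w^p$ is bounded, summing over dates proves the claim. □

For the lower bound we need to know the optimal policy at intermediate depths. Let $K$ be the diagonal matrix whose entry $K_i$ is the unique solution in $[0,2]$ of $K_i(1-\rho_cs_i^2K_i)=1$.

**Lemma 5.** *In the setting of Proposition 4, for each $\gamma>0$ there is an $r_0>0$ with the following property. If $0<\varepsilon\le r_0$ and $r/r_0\le|x|\le r_0$, then every optimal action at $x$ satisfies $|a-Kx|\le\gamma|x|$.*

*Proof.* Consider sequences $\varepsilon_j\to0$ and $x_j$ such that $t_j=|x_j|\to0$ and $t_j/r_j\to\infty$. Let $W_j$ be the corresponding value functions. The functions $W_j(t_j\,\cdot)/t_j^2$ are convex. By Proposition 4 and (8), a subsequence converges locally uniformly on $\mathbb R^n$ to a function $\bar W$ with $0\le\bar W\le2|x|^2$.

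By (3), $D^0_{\rho_c}\bar W\ge0$, with equality at limits of rescaled optimal actions. Such limits exist at every point, by Proposition 4. So $\bar W$ is a fixed point of the Bellman operator of the linear-quadratic problem.

That operator is monotone, and it acts on the coefficients of a function $\sum_ik_ix_i^2$ with $k_i\in[0,2]$ by
$$k_i\mapsto\delta_ck_i+\frac{1-\delta_c}{1-\rho_cs_i^2k_i}.$$
This is an increasing map of $[0,2]$ into itself whose only fixed point is $K_i$. Iterating from $0$ and from $2|x|^2$ shows that $\bar W=\sum_iK_ix_i^2$. For this function the unique optimal action is $Kx$. Hence any optimal actions $a_j$ at $x_j$ satisfy $|a_j-Kx_j|/t_j\to0$, which implies the claim. □

*Proof of Theorem 3.* Part (b) follows from Theorem 2 and Lemma 4 with $p=2$. The first inequality in (a) follows from Theorem 1 and Lemma 4 with $p$ near $1$.

For the second inequality, choose $p\in(0,1)$ and $m\in(0,\mu)$ with $pm\Lambda/\mu>\Lambda-\gamma$. The hypothesis $\delta_c>q$ is equivalent to $1+2s\xi_0>0$. Since $0<K_is_i\le2s$, each variable $1+K_is_i\xi$ is positive and nonconstant, with mean one. So $\mathbf E(1+K_is_i\xi)^p<1$.

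Let $\Phi(x)=\sum_i|x_i|^p$, and note that $\Phi(x)\ge|x|^p$. By Lemma 5, (1), and the homogeneity and continuity of $\Phi$, there is an $r_0$ such that $\mathbf E\Phi(x')\le\Phi(x)$ when $r/r_0\le|x|\le r_0$ and $\varepsilon$ is small. We may assume that all beliefs with $|x|\le r_0$ give each parameter probability greater than $\alpha$. When $|x|\le r/r_0$, Proposition 4 gives $\Phi(x')\le Cr^p$.

Stop the process when it first leaves the ball of radius $r_0$, which happens no later than $\tau$. We obtain
$$r_0^p\Pr(\tau\le t)\le\Phi(x_0)+Ctr^p .$$
For $t=\exp((\Lambda-\gamma)/\sqrt{\delta-\delta^*})$, the last term tends to zero as $\delta\downarrow\delta^*$, by the choice of $p$ and $m$. The neighborhood $\{x_0:\Phi(x_0)<\frac12\min\{\gamma,1\}r_0^p\}$ has the required property. □

## 8 Concluding Remarks

Whether an uninformative action is optimal is an incomplete guide to whether a decision maker will learn. When the trap is durable, someone slightly too patient to stay in it gains almost nothing by leaving, and may take an extremely long time to do so. No expansion of $G$ in powers of $\delta-\delta^*$ distinguishes her from someone who never learns.

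Some questions remain open. For preempted traps we have bounded $G$ between two powers, but have not shown that it has a definite exponent. In the borderline problem $\lambda_0$ the lower bound of Proposition 2 applies, and we have no matching upper bound. If $\delta^*\le q$, Theorem 1 and Lemma 4 still hold, but a single failure can carry the belief across $\omega^*$, and escape may be faster than in Theorem 3(a).

Finally, with more than two outcomes and more than two parameters, the matrices describing the motion of beliefs near $\omega^*$ need not commute. We expect the square root in the exponent to persist, with $\mu$ replaced by a growth rate for products of random matrices, but we have not proved this.

## References

Aghion, P., Bolton, P., Harris, C., and Jullien, B. (1991). Optimal learning by experimentation. *Review of Economic Studies*, 58:621–654.

Athans, M., Ku, R., and Gershwin, S. B. (1977). The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty. *IEEE Transactions on Automatic Control*, 22:491–495.

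Brezis, H. and Marcus, M. (1997). Hardy's inequalities revisited. *Annali della Scuola Normale Superiore di Pisa*, 25:217–237.

Easley, D. and Kiefer, N. (1988). Controlling a stochastic process with unknown parameters. *Econometrica*, 56:1045–1064.

Harrison, J. M., Keskin, N. B., and Zeevi, A. (2012). Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58:570–586.

Jia, C. (2026). Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control. arXiv:2609.33154.

Kaji, T., Kandori, M., and Yamamoto, Y. (2026). Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027.

Kaplan, D. B., Lee, J.-W., Son, D. T., and Stephanov, M. A. (2009). Conformality lost. *Physical Review D*, 80:125005.

Keller, G. and Rady, S. (1999). Optimal experimentation in a changing environment. *Review of Economic Studies*, 66:475–507.

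Kosterlitz, J. M. (1974). The critical properties of the two-dimensional xy model. *Journal of Physics C*, 7:1046–1060.

Loertscher, S. and McLennan, A. (2012). Some people never learn, rationally. Mimeo, University of Melbourne and University of Queensland.

Maitra, A. (1968). Discounted dynamic programming on compact metric spaces. *Sankhyā, Series A*, 30:211–216.

McLennan, A. (1984). Price dispersion and incomplete learning in the long run. *Journal of Economic Dynamics and Control*, 7:331–347.

Pomeau, Y. and Manneville, P. (1980). Intermittent transition to turbulence in dissipative dynamical systems. *Communications in Mathematical Physics*, 74:189–197.

Rothschild, M. (1974). A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9:185–202.

Smith, L. and Sørensen, P. (2000). Pathological outcomes of observational learning. *Econometrica*, 68:371–398.
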